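\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Testing the Liouville property with a known finite support: every $G_\delta$ set of parameters occurs on some solvable group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that the finitely many possible steps of a random walk on a group are known, but not their probabilities. Can a sample tell whether the Poisson boundary is trivial? For every $G_\delta$ subset $E$ of $[0,1]$, we construct a finitely generated solvable group and two non-symmetric laws $\nu_0,\nu_1$, with the same finite generating support, such that $(1-t)\nu_0+t\nu_1$ has trivial boundary exactly when $t\in E$. Only $G_\delta$ sets can occur. The same laws drive a Tsirelson equation on a Cantor set, with uniqueness in law for $t\in E$ and a strong solution for $t\notin E$. When $E$ is the set of irrational numbers, no pointwise consistent test of these properties exists, and the asymptotic entropy and the drift are discontinuous at every rational $t$, although the support never changes.
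\end{abstract}

\section{Introduction}\label{intro}

\noindent This paper asks how the behavior at infinity of a random walk on a group can depend on the probabilities of its steps when the steps themselves are fixed, and whether this behavior can be inferred from data. The question comes from Tsirelson's equation in discrete time. Let a group $G$ act by homeomorphisms on a compact metric space $K$, and let $\nu$ be a law on $G$. A \emph{solution} of the equation is a process $(\eta_k,\xi_k)_{k\in-\N}$ such that
\begin{equation}\label{ts}
\eta_k=\xi_k\cdot\eta_{k-1},\qquad k\in-\N,
\end{equation}
where $\xi_k$ has law $\nu$ and is independent of $(\eta_j,\xi_j)_{j<k}$. The solution is \emph{strong} if every $\eta_k$ is measurable with respect to $\sigma(\xi_j,\,j\le k)$. \emph{Uniqueness in law} means that all solutions have the same law. For rotations of the circle, Yor \cite{yor} found three possibilities:

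\begin{itemize}
\item[-] \emph{Case 1}: a strong solution exists and uniqueness in law fails.
\item[-] \emph{Case 2}: no solution is strong and uniqueness in law fails.
\item[-] \emph{Case 3}: no solution is strong and uniqueness in law holds.
\end{itemize}

\noindent See \cite{auy,eg,yy} for other compact groups. Delattre and Rosenbaum \cite{dr} proved that, on the circle, no test separates Case 3 from the other two, even in a weak pointwise sense. Their argument reduces to this problem the impossible task of deciding whether a law on $\N$ has finite support. On the circle the case depends only on the support of $\nu$, so nothing remains to be tested once the support is known. One may therefore hope that infinite supports are the only difficulty.\\

\noindent The same hope is natural for the Poisson boundary. Iterating \eqref{ts} gives $\eta_0=\xi_0\xi_{-1}\cdots\xi_{-n+1}\cdot\eta_{-n}$, so the remote past of a solution is tied to the behavior at infinity of the random walk with step law $\nu$. The law $\nu$ is called \emph{Liouville} if the Poisson boundary of this walk is trivial. Laws with infinite support are very flexible in this respect \cite{kv,fhtv}. The classical examples with finite support are much tamer: on the lamplighter groups over $\Z$ and $\Z^2$, a generating law is Liouville exactly when its projection to the base has mean zero \cite{kv}.\\

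\noindent We show that a fixed finite support imposes no regularity beyond the obvious one. Consider a segment $\nu_t=(1-t)\nu_0+t\nu_1$ of laws with the same finite generating support. By semicontinuity, the set of $t$ for which $\nu_t$ is Liouville is a $G_\delta$, that is, a countable intersection of open sets. Our main result is the converse: \emph{every $G_\delta$ subset of $[0,1]$ occurs, on a suitable solvable group with four generators}. For the same laws, an equation of the form \eqref{ts} is in Case 3 on the prescribed set and in Case 1 outside it. For instance, there is an equation with eight possible values of the noise that has a strong solution if and only if $t$ is rational. This model admits no consistent test. The group depends on the prescribed set, and the laws are not symmetric.\\

\noindent The result also bears on a question of Erschler and Kaimanovich \cite{ek}: do the asymptotic entropy and the drift depend continuously on a law with a given finite support? The answer is positive on hyperbolic groups \cite{ek}, where the dependence is even analytic \cite{gou}, and the entropy is continuous on many wreath products \cite{silva}. In the examples of discontinuity known to us, such as those of Erschler \cite{er}, the laws do not keep one finite support. In our examples they do, and both quantities can be discontinuous at almost every point of the segment.\\

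\noindent Two ingredients are borrowed. The link between recurrence and the boundary of a lamplighter walk is due to Kaimanovich and Vershik \cite{kv}; see \cite{be} for permutational wreath products. Walks on a stratified lattice go back to Matheron and de Marsily \cite{mm} and to Campanino and Petritis \cite{cp}, and Br\'emont \cite{br} studied their recurrence through Fourier analysis and continued fractions, as we do. Our contribution is a recurrence criterion for widely spaced strata that holds simultaneously for all $t$, together with a choice of strata that turns it into a prescribed condition on $t$.\\

\noindent Section \ref{Setting} fixes the definitions and the notion of test. Section \ref{Candidate} introduces the groups and states two propositions about them. The main theorem and its consequences appear in Section \ref{Results}, and Section \ref{Proofs} contains all the proofs.

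\section{Testing framework}\label{Setting}

\subsection{Boundary, entropy and drift}

Let $\nu$ be a law on a countable group $G$, whose support $S$ is finite, symmetric and generates $G$. Let $w_n$ be the product, taken from left to right, of $n$ independent steps with law $\nu$. A function $\varphi$ on $G$ is \emph{harmonic} if $\varphi(g)=\sum_{g'}\varphi(gg')\nu(g')$ for all $g$. The law $\nu$ is Liouville if and only if all bounded harmonic functions are constant. The asymptotic entropy and the drift are
$$h(\nu)=\lim_n\frac{H(w_n)}{n}=\inf_n\frac{H(w_n)}{n},\qquad
\ell(\nu)=\lim_n\frac{\E|w_n|}{n},$$
where $H$ is the Shannon entropy and $|\cdot|$ is the word length with respect to $S$. We use three known results.

\begin{itemize}
\item[-] \emph{Entropy criterion} \cite{der,kv}. A finitely supported law whose support generates $G$ as a semigroup is Liouville if and only if its asymptotic entropy is zero.
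\item[-] \emph{Karlsson--Ledrappier theorem} \cite{kl}. If $\nu$ as above is Liouville, there is a homomorphism $\lambda:G\to\R$ with $|\lambda(g)|\le|g|$ and $\ell(\nu)=\sum_g\lambda(g)\nu(g)$.
\item[-] \emph{Spitzer's criterion} \cite[\S 8]{sp}, \cite{ks}. An irreducible random walk on $\Z$ whose steps have characteristic function $\chi$ is recurrent if and only if $\int_0^\pi\re\frac{1}{1-\chi(\theta)}\,d\theta=\infty$.
\end{itemize}

\subsection{Pointwise test}

Suppose that $G$ preserves a probability measure $m$ on $K$. Take $\eta_0$ with law $m$, independent of an i.i.d.\ sequence $(\xi_k)$ with law $\nu$, and put $\eta_{k-1}=\xi_k^{-1}\cdot\eta_k$. Each $\eta_k$ then has law $m$ and is independent of the whole noise. It follows that we have a solution of \eqref{ts}, called the \emph{uniform solution}.

Given a family $(\nu_t)_{t\in[0,1]}$, a \emph{test} is a sequence of measurable $[0,1]$-valued functions $\psi_n$ of $(\eta_k,\xi_k)_{-n\le k\le0}$. Thus the statistician sees both the states and the noise. We write $\beta_n(t)$ for the expectation of $\psi_n$ under the uniform solution associated with $\nu_t$. As in \cite{dr}, we ask very little of a test. It is \emph{consistent with pointwise level} $\alpha<1$ if $\limsup_n\beta_n(t)\le\alpha$ for each $t$ in the null hypothesis, and $\beta_n(t)\to1$ for each $t$ in the alternative.

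\section{Candidate groups and equations}\label{Candidate}

Let $D_0,D_1,\dots$ be affine functions of $t$ with integer coefficients, with $D_0=1$, and let $r_0,r_1,\dots$ be positive integers. Put $d_0=1$ and $d_k=D_k-D_{k-1}$ for $k\ge1$. Put $p_0=0$ and $p_{k+1}=p_k+r_k$. Define $A,B:\Z\to\Z$ by
$$A(p_k)\,t+B(p_k)=d_k(t),\qquad A(p)=B(p)=0\ \text{ for all other }p.$$
In particular $A(0)=0$ and $B(0)=1$.

Let $\Gamma=\Z^2\wr\Z$, where $s$ generates the base $\Z$ and $a,b$ generate the lamp group $\Z^2$ at the origin. It acts on the set of \emph{sites} $X=\Z\times\Z$ by
$$s(p,y)=(p+1,y),\qquad a(p,y)=(p,y-A(p)),\qquad b(p,y)=(p,y-B(p)).$$
This is an action because the conjugates of these last two maps by powers of the first commute with each other. It is transitive because $B(0)=1$. We call $p$ the \emph{level} of the site $(p,y)$, and we put $o=(0,0)$. Define
$$G=\Bigl(\bigoplus_X\Z/2\Z\Bigr)\rtimes\Gamma,\qquad (f,\gamma)(f',\gamma')=(f+\gamma f',\gamma\gamma'),$$
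where $(\gamma f)(x)=f(\gamma^{-1}x)$. For $x\in X$, let $c_x=(\mathbf 1_x,e)$, and put $c=c_o$. The group $G$ is generated by $s,a,b,c$ and is solvable of derived length at most three. It acts on the Cantor set $K=(\Z/2\Z)^X$ by
$$(f,\gamma)\cdot\eta=f+\gamma\eta,$$
and this action preserves the Haar measure $m$ of $K$. For $t\in[0,1]$, the law $\nu_t$ on $G$ is given by
\begin{equation}\label{law}
\begin{array}{c|cccccccc}
g&e&c&s&s^{-1}&a&a^{-1}&b&b^{-1}\\ \hline
10\,\nu_t(g)&2-t&1&1&1&1+t&1&2&1
\end{array}
\end{equation}
Thus $\nu_t=(1-t)\nu_0+t\nu_1$, and all these laws have the same support.

Write the random walk as $w_n=(f_n,\gamma_n)$. For each site $x$, the process $Z_n=\gamma_n^{-1}x$ is an irreducible Markov chain on $X$, which we call the \emph{stratified walk}. From $(p,y)$, it moves to each of $(p\pm1,y)$ with probability $1/10$. It adds $A(p)$, $-A(p)$, $B(p)$, $-B(p)$ to $y$ with respective probabilities $(1+t)/10$, $1/10$, $2/10$, $1/10$. Otherwise it stays put. This chain determines everything we need.

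\begin{proposition}\label{prop1}
For all $(D_k)$ and $(r_k)$ as above and all $t\in[0,1]$, the following holds.
\begin{enumerate}
\item If the stratified walk is recurrent, then $\nu_t$ is Liouville, equation \eqref{ts} on $K$ is in Case 3, and $\ell(\nu_t)=(1+t)/10$.
\item If the stratified walk is transient, then $\nu_t$ is not Liouville, equation \eqref{ts} on $K$ is in Case 1, and $\ell(\nu_t)>(1+t)/10$.
\end{enumerate}
\end{proposition}

\noindent Here is the intuition for the next statement. If the gaps $r_k$ grow fast, there is a long range of times during which the walk only feels the levels $p_0,\dots,p_k$. The coordinate $y$ then has a mean velocity proportional to $D_k(t)$, per unit of time spent at level $0$. When the next level comes into play the velocity changes, and the walk gets a new chance to come back to $o$.

\begin{proposition}\label{prop2}
Given $(D_k)$ as above, put
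$$\mathcal K(t)=\{k:\ |D_k(t)|\ge1\text{ and }|D_{k+1}(t)|\ge1\},\qquad
\Sigma(t)=\sum_{k\in\mathcal K(t)}\Bigl|\frac1{D_k(t)}-\frac1{D_{k+1}(t)}\Bigr|.$$
The gaps $(r_k)$ can be chosen so that, for every $t\in[0,1]$:
\begin{enumerate}
\item if $\Sigma(t)=\infty$, the stratified walk is recurrent;
\item if $\Sigma(t)<\infty$ and $\mathcal K(t)$ contains all large integers, it is transient.
\end{enumerate}
\end{proposition}

\section{Prescribed parameter sets and impossibility of testing}\label{Results}

\noindent The following theorem identifies the sets of parameters that can arise along a segment of laws, both for the Liouville property and for uniqueness in law.

\begin{theorem}\label{main}
\begin{enumerate}
\item Let $E$ be a $G_\delta$ subset of $[0,1]$. There is a group $G$ as in Section \ref{Candidate}, solvable of derived length at most three, for which the laws \eqref{law} have the following properties.
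\begin{itemize}
\item[-] If $t\in E$, then $\nu_t$ is Liouville and equation \eqref{ts} on $K$ is in Case 3.
\item[-] If $t\notin E$, then $\nu_t$ is not Liouville and equation \eqref{ts} on $K$ is in Case 1.
\end{itemize}
\item Conversely, let $G$ be any countable group acting by homeomorphisms on a compact metric space. Let $\nu_0,\nu_1$ have the same finite support, generating $G$ as a semigroup, and put $\nu_t=(1-t)\nu_0+t\nu_1$. Then the set of $t\in[0,1]$ for which $\nu_t$ is Liouville is a $G_\delta$, and so is the set of $t$ for which \eqref{ts} has uniqueness in law.
\end{enumerate}
\end{theorem}

\begin{remark}
The laws \eqref{law} are not symmetric, and the construction needs this. For symmetric laws with a given finite support, recurrence on $X$ does not depend on the weights, by Rayleigh's monotonicity principle. We make no claim about symmetric laws, nor about which sets occur in families with several parameters.
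\end{remark}

\noindent Taking for $E$ the irrational numbers, we find Cover's problem of deciding whether the bias of a coin is rational \cite{cover,dp}. We obtain the counterpart of \cite[Corollary 1]{dr} with a finite and known support.

\begin{cor}\label{cor1}
Consider the group given by Theorem \ref{main} for $E=[0,1]\setminus\Q$. Let $\alpha\in[0,1)$ and let $(\psi_n)$ be any test.
\begin{enumerate}
\item If $\limsup_n\beta_n(t)\le\alpha$ whenever $\nu_t$ is in Case 1, then some $\nu_t$ in Case 3 satisfies $\liminf_n\beta_n(t)\le\alpha$.
\item If $\limsup_n\beta_n(t)\le\alpha$ whenever $\nu_t$ is in Case 3, then for every $\alpha'>\alpha$ some $\nu_t$ in Case 1 satisfies $\limsup_n\beta_n(t)\le\alpha'$.
\end{enumerate}
Hence, in this model, neither the Liouville property, nor uniqueness in law, nor the existence of a strong solution has a consistent test with pointwise level $\alpha$, whichever side is taken as the null hypothesis.
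\end{cor}

\noindent The second consequence answers the question of Erschler and Kaimanovich in the negative when non-symmetric laws are allowed.

\begin{cor}\label{cor2}
For the group constructed in Theorem \ref{main}, the functions $t\mapsto h(\nu_t)$ and $t\mapsto\ell(\nu_t)$ are discontinuous at every point of $\overline E\setminus E$. In particular, they are discontinuous at every rational $t$ if $E$ is the set of irrational numbers in $[0,1]$, and at almost every $t$ if $E$ is a dense $G_\delta$ of Lebesgue measure zero.
\end{cor}

\section{Proofs}\label{Proofs}

\subsection{Proof of Proposition \ref{prop1}}

We generate each step of the walk in two stages. With probability $1/5$ the step is a \emph{toss}, and it equals $e$ or $c$ according to a fair coin. Otherwise it is drawn from the remaining weights in \eqref{law}, which are nonnegative and do not charge $c$. Let $\mathcal G$ be the $\sigma$-algebra generated by the times of the tosses and the values of the other steps. The sequence $(\gamma_n)$ is $\mathcal G$-measurable, and given $\mathcal G$ the coins are independent and fair.

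We say that the site $x$ \emph{is tossed at time} $n$ if step $n$ is a toss and $\gamma_{n-1}o=x$. The last condition means that the stratified walk started from $x$ is at $o$ at time $n-1$. By the multiplication rule of $G$, the value $f_n(x)$ is the sum modulo $2$ of the coins tossed at $x$ up to time $n$.

\subsubsection{The recurrent case}

At each visit of the stratified walk to $o$, the next step is a toss with probability $1/5$. By recurrence, every site $x$ is therefore tossed at some time, almost surely. Let $\varepsilon_n(x)$ be the probability that $x$ has not been tossed by time $n$, so that $\varepsilon_n(x)\to0$. On the event that it has been tossed, $w_n$ and $c_xw_n$ have the same conditional law given $\mathcal G$, as one sees by reversing the first coin tossed at $x$.\\

\noindent \emph{Boundary.} Let $\varphi$ be bounded and harmonic. For $g\in G$ and $x\in X$,
$$|\varphi(gc_x)-\varphi(g)|=\bigl|\E\varphi(gc_xw_n)-\E\varphi(gw_n)\bigr|\le2\|\varphi\|_\infty\,\varepsilon_n(x).$$
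Hence $\varphi(gc_x)=\varphi(g)$, and $\varphi$ comes from a bounded harmonic function for the walk $(\gamma_n)$ on $\Gamma=\Z^2\wr\Z$. The projection of this walk to the base $\Z$ is a lazy simple random walk. With probability tending to one, it stays in $[-n^{2/3},n^{2/3}]$ up to time $n$. On that event $\gamma_n$ takes at most $\exp(O(n^{2/3}\log n))$ values, and in any case it takes at most $8^n$ values. So $H(\gamma_n)=o(n)$, and $\varphi$ is constant by the entropy criterion.\\

\noindent \emph{Equation.} Consider any solution, and write $\eta_0=w_n\cdot\eta_{-n}$, where $w_n=\xi_0\cdots\xi_{-n+1}$ is independent of $\eta_{-n}$. Let $Y\subset X$ be finite and nonempty, let $x\in Y$, and put $\chi_Y(\eta)=(-1)^{\sum_{z\in Y}\eta(z)}$. Since $\chi_Y(c_x\cdot\eta)=-\chi_Y(\eta)$, the symmetry above gives $|\E\chi_Y(\eta_0)|\le\varepsilon_n(x)$ for every $n$. So $\eta_0$ has law $m$, and the same argument applies to each $\eta_k$. The laws of the $\eta_k$ determine the law of a solution. Hence every solution has the law of the uniform one. In the uniform solution, $\eta_0$ is nonconstant and independent of the noise, so no solution is strong.\\

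\noindent \emph{Drift.} Let $N_a,N_b:G\to\Z$ be the homomorphisms giving the exponent sums of $a$ and $b$. A word representing $g=(f,\gamma)$ contains at least $|N_a(g)|$ letters $a^{\pm1}$, at least $|N_b(g)|$ letters $b^{\pm1}$, and at least $\#\supp f$ letters $c$. Therefore, whether or not the stratified walk is recurrent,
\begin{equation}\label{length}
\E|w_n|\ge\frac{(1+t)\,n}{10}+\E\,\#\supp f_n .
\end{equation}
In the recurrent case, the Karlsson--Ledrappier theorem applies. Since $c^2=e$ we have $\lambda(c)=0$, and so $\ell(\nu_t)=(t\lambda(a)+\lambda(b))/10\le(1+t)/10$. By \eqref{length}, equality holds.

\subsubsection{The transient case}

Now each site is tossed finitely many times, almost surely, so $w_n\cdot0=f_n$ converges in $K$. The probability $q$ that $o$ is never tossed is positive. Indeed, this happens whenever the stratified walk from $o$ leaves at the first step and never returns. Define
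$$\eta_k=\lim_n\ \xi_k\xi_{k-1}\cdots\xi_{k-n}\cdot0 .$$
By continuity of the action, this is a solution, and it is strong. Conditioning on $\mathcal G$ gives $\E(-1)^{\eta_0(o)}=q>0$. This expectation is zero for the uniform solution, so uniqueness in law fails.

The variables $\eta_k$ all have the same law, so the bounded function
$$\varphi(g)=\E(-1)^{(g\cdot\eta_0)(o)}$$
is harmonic. Since $\varphi(e)=q$ and $\varphi(c)=-q$, the law $\nu_t$ is not Liouville.

Finally, for each $i$, the probability that step $i$ is a toss and that the site tossed at time $i$ is never tossed again equals $q/5$. The expected number of sites tossed by time $n$ is thus at least $nq/5$. Given $\mathcal G$, each of them belongs to $\supp f_n$ with probability $1/2$. By \eqref{length}, $\ell(\nu_t)\ge(1+t+q)/10$.\qed

\subsection{Proof of Proposition \ref{prop2}}

\subsubsection{A continued fraction}

Write $Z_n=(P_n,Y_n)$. The level $P_n$ is a lazy simple random walk, so it is recurrent. The transitions are invariant under translations of $y$. Hence the values of $Y_n$ at the successive times when $P_n=0$ form a random walk on $\Z$, whose steps charge $1$ and $-1$. The stratified walk is recurrent if and only if this walk is. Let $\chi$ be the characteristic function of its steps.

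For $p\in\Z$, writing $A=A(p)$ and $B=B(p)$, put
$$V(p)=(1+t)(1-e^{i\theta A})+(1-e^{-i\theta A})+2(1-e^{i\theta B})+(1-e^{-i\theta B}).$$
This vanishes unless $p$ is one of the $p_k$. The function $V_k=V(p_k)$ satisfies
\begin{equation}\label{V}
\re V_k\ge0,\qquad |V_k+id_k\theta|\le\tfrac32\bigl(A(p_k)^2+B(p_k)^2\bigr)\theta^2 .
\end{equation}
Let $\tau_k$ be the hitting time of level $p_k$. For $p\ge p_k$, put $u_k(p)=\E_{(p,0)}\exp(i\theta Y_{\tau_k})$, and define
$$W_k=V_k+1-u_k(p_k+1).$$
We have $\re W_k\ge0$. The coordinate $y$ does not move at negative levels, so conditioning on the first step gives $10\chi=(8-V_0)+1+u_0(1)$. In other words, $10(1-\chi)=W_0$. By Spitzer's criterion,
\begin{equation}\label{crit}
\text{the stratified walk is recurrent}\iff\int_0^\pi\re\frac1{W_0(\theta)}\,d\theta=\infty .
\end{equation}
The integrand is nonnegative. It is continuous on $(0,\pi]$, because $\re W_0\ge\re V_0=3(1-\cos\theta)$.

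Conditioning on the first step also gives
\begin{equation}\label{schr}
u_k(p+1)+u_k(p-1)-2u_k(p)=V(p)u_k(p),\qquad p>p_k .
\end{equation}
So $u_k$ is affine on $[p_k,p_{k+1}]$, with $u_k(p_k)=1$ and slope $-z$, where $z=1-u_k(p_k+1)$. By the strong Markov property,
$$u_k(p_{k+1}+1)=u_{k+1}(p_{k+1}+1)\,u_k(p_{k+1}).$$
Equation \eqref{schr} at $p=p_{k+1}$ then reads $z=W_{k+1}u_k(p_{k+1})=W_{k+1}(1-r_kz)$. Therefore
\begin{equation}\label{cf}
W_k=V_k+T_{r_k}(W_{k+1}),\qquad\text{where }T_r(w)=\frac{w}{1+rw}.
\end{equation}
If $\re w\ge0$, then $|1+rw|\ge\max(1,r|w|)$. Hence, on the closed right half-plane,
\begin{equation}\label{T}
|T_r(w)|\le\min\Bigl(|w|,\frac1r\Bigr),\quad |T_r(w)-w|\le r|w|^2,\quad |T_r(w)-T_r(w')|\le|w-w'|.
\end{equation}

\subsubsection{One scale at a time}

Put $\theta_k=r_k^{-1/2}$ and
$$M_k(\theta)=-iD_k\theta+T_{r_k}(-id_{k+1}\theta).$$
We claim that there is a constant $C_k$, \emph{depending only on $D_0,\dots,D_{k+1}$ and $r_0,\dots,r_{k-1}$}, such that for all $t\in[0,1]$,
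\begin{equation}\label{approx}
|d_{k+1}(t)|\le C_k,\qquad |W_0(\theta)-M_k(\theta)|\le C_k\theta^2\quad\text{for }\theta_{k+1}\le\theta\le1 .
\end{equation}
In the rest of this paragraph, the implied constants depend only on those data. Since $1/r_{k+1}\le\theta^2$, formulas \eqref{V} and \eqref{cf} and the first bound in \eqref{T} give
$$W_{k+1}=-id_{k+1}\theta+O(\theta^2).$$
The third bound in \eqref{T} does not involve $r$, so
$$W_k=-id_k\theta+T_{r_k}(-id_{k+1}\theta)+O(\theta^2).$$
By the first bound, this is $O(\theta)$. Now let $j<k$ and suppose that $W_{j+1}=O(\theta)$. The second bound gives $W_j=-id_j\theta+W_{j+1}+O(\theta^2)$, which is again $O(\theta)$. Going down from $j=k-1$ to $j=0$, and using $d_0+\dots+d_k=D_k$, we obtain \eqref{approx}.\\

\noindent We can now choose the gaps recursively. Once $r_0,\dots,r_{k-1}$ are fixed, $C_k$ is known. We take $r_k$ larger than all the previous gaps, and so large that
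\begin{equation}\label{gaps}
(2C_k+1)\theta_k\le2^{-k-1},\qquad C_{k-1}^2\,r_{k-1}\theta_k\le2^{-k},
\end{equation}
the second condition being omitted for $k=0$. This choice does not depend on $t$.

\subsubsection{Computation of the integral}

Fix $t$ and $k\in\mathcal K(t)$. Abbreviate $D=D_k(t)$, $D'=D_{k+1}(t)$, $d=D'-D$, $r=r_k$ and $x=rd\theta$. Then
$$M_k=-i\theta\,\frac{D'-iDx}{1-ix}.$$
Since $|D|\ge1$ and $|D'|\ge1$, it follows that
$$|M_k|^2=\theta^2\,\frac{D'^2+D^2x^2}{1+x^2}\ge\theta^2$$
and that
$$\re\frac1{M_k}=\frac{rd^2}{D'^2+D^2r^2d^2\theta^2}\le\min\Bigl(rC_k^2,\frac1{r\theta^2}\Bigr).$$
The integral of this function over the whole half-line is
$$\int_0^\infty\re\frac1{M_k}\,d\theta=\frac\pi2\,\frac{|d|}{|DD'|}=\frac\pi2\Bigl|\frac1D-\frac1{D'}\Bigr| .$$
The interval $(0,\theta_{k+1})$ contributes at most $C_k^2r_k\theta_{k+1}$ to it, and the interval $(\theta_k,\infty)$ contributes at most $1/(r_k\theta_k)=\theta_k$.

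On $[\theta_{k+1},\theta_k]$, conditions \eqref{approx} and \eqref{gaps} give $|W_0-M_k|\le C_k\theta^2\le\theta/2$. Hence $|W_0|\ge\theta/2$ and $|1/W_0-1/M_k|\le2C_k$ on that interval. Adding the three errors and using \eqref{gaps}, we find that for every $k\in\mathcal K(t)$,
\begin{equation}\label{window}
\left|\int_{\theta_{k+1}}^{\theta_k}\re\frac1{W_0}\,d\theta-\frac\pi2\Bigl|\frac1{D_k(t)}-\frac1{D_{k+1}(t)}\Bigr|\right|\le2^{-k}.
\end{equation}

If $\Sigma(t)=\infty$, summing \eqref{window} over $k\in\mathcal K(t)$ shows that the integral in \eqref{crit} diverges, since its integrand is nonnegative. Suppose instead that $\Sigma(t)<\infty$ and that $\mathcal K(t)$ contains every $k\ge k_0$. Then \eqref{window} shows that the integral over $(0,\theta_{k_0}]$ is finite. The integral over $[\theta_{k_0},\pi]$ is finite by continuity. Both assertions now follow from \eqref{crit}.\qed

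\subsection{Proof of Theorem \ref{main}}

\subsubsection{Proof of Part 1}

It remains to choose the functions $D_k$. The following lemma does this.

\begin{lemma}\label{lem}
For every $G_\delta$ set $E\subset[0,1]$, there are affine functions $F_1,F_2,\dots$ with integer coefficients such that, for $t\in[0,1]$:
\begin{enumerate}
\item if $t\in E$, then $\sum_{j:\,|F_j(t)|\ge1}1/|F_j(t)|=\infty$;
\item if $t\notin E$, then there is $j_0$ such that $|F_j(t)|\ge1$ for all $j\ge j_0$ and $\sum_{j\ge j_0}1/|F_j(t)|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose nonempty bounded open sets $U_1\supset U_2\supset\cdots$ in $\R$ such that $E=[0,1]\cap\bigcap_nU_n$. In each component of each $U_n$, take an increasing sequence $(x_i)_{i\in\Z}$ that tends to the two endpoints, and form the pairs of intervals
$$[x_i,x_{i+1}]\subset(x_{i-1},x_{i+2}).$$
Enumerate all these pairs as $I_l\subset J_l$, $l\ge1$. A point of $E$ lies in $I_l$ for infinitely many $l$. A point of $[0,1]\setminus E$ belongs to finitely many $U_n$, so it lies in $J_l$ for only finitely many $l$.

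Fix $l$, write $I_l=[u,v]$, and let $\rho>0$ be the distance from $I_l$ to the complement of $J_l$. Choose an integer $L\ge2^l(v-u+1)/\rho$. For a positive integer $N$, consider the finite family $\mathcal F_l$ of functions
$$t\longmapsto L(Nt-j),\qquad j\in\Z\cap[Nu,Nv].$$
If $t\notin J_l$, each of them has modulus at least $LN\rho$ at $t$. Hence
\begin{equation}\label{out}
\sum_{F\in\mathcal F_l}\frac1{|F(t)|}\le\frac{N(v-u)+1}{LN\rho}\le2^{-l}.
\end{equation}
If $t\in I_l$, one of the intervals $[Nu,Nt]$ and $[Nt,Nv]$ has length at least $N(v-u)/2$. For each integer $i$ with $2\le i\le N(v-u)/2$, that interval contains an integer whose distance from $Nt$ lies in $[i-1,i)$. Hence
\begin{equation}\label{in}
\sum_{F\in\mathcal F_l:\ |F(t)|\ge1}\frac1{|F(t)|}\ge\frac1L\sum_{2\le i\le N(v-u)/2}\frac1i\ge1,
\end{equation}
provided that $N$ is large enough. We fix such an $N$ for each $l$, and list the families $\mathcal F_1,\mathcal F_2,\dots$ one after the other. The first assertion follows from \eqref{in} and the second from \eqref{out}.
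\end{proof}

\noindent Take $D_0=1$, and for $j\ge1$ take $D_{2j-1}=F_j$ and $D_{2j}=-F_j$. Choose the gaps by Proposition \ref{prop2}.

Let $t\in E$. For each $j$ with $|F_j(t)|\ge1$, the index $2j-1$ belongs to $\mathcal K(t)$ and contributes $2/|F_j(t)|$ to $\Sigma(t)$. So $\Sigma(t)=\infty$, and the stratified walk is recurrent.

Let $t\notin E$. Then $\mathcal K(t)$ contains all large integers, and the series of the $1/|D_k(t)|$ converges from some index on. So $\Sigma(t)<\infty$, and the stratified walk is transient.

Proposition \ref{prop1} now gives Part 1.

\subsubsection{Proof of Part 2}

For each $n$, the entropy $H(w_n)$ is a continuous function of $t$. By the entropy criterion, the Liouville parameters form the $G_\delta$ set
$$\bigcap_{j\ge1}\ \bigcup_{n\ge1}\{t:\ H(w_n)<n/j\}.$$

For a continuous real function $F$ on the compact space, put $Q_tF(x)=\sum_g\nu_t(g)F(g\cdot x)$ and $\osc F=\max F-\min F$. The quantity $\osc Q_t^nF$ is continuous in $t$ and nonincreasing in $n$. We claim that uniqueness in law holds if and only if $\inf_n\osc Q_t^nF=0$ for every $F$. Since it suffices to check this for a countable dense family of functions $F$, the claim shows that the set of such $t$ is a $G_\delta$.

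If the condition holds, then for any solution, $\E F(\eta_k)=\E\,Q_t^nF(\eta_{k-n})$ lies between $\min Q_t^nF$ and $\max Q_t^nF$ for every $n$. So the laws of the $\eta_k$, and hence the law of the solution, are determined.

If it fails for some $F$, run \eqref{ts} from time $-n$, once from a maximizer and once from a minimizer of $Q_t^nF$. By compactness, both sequences of processes converge in finite-dimensional distributions along a common subsequence. The limits are solutions, and they give different values to $\E F(\eta_0)$.\qed

\subsection{Proof of Corollary \ref{cor1}}

Under the uniform solution, the observation is a function of $\eta_0$ and $\xi_0,\dots,\xi_{-n}$. These variables are independent, and the law of $\eta_0$ does not depend on $t$. So $\beta_n$ is a polynomial in $t$. By Theorem \ref{main}, Case 1 corresponds to rational $t$ and Case 3 to irrational $t$.

Under the first assumption, each open set $\bigcup_{n\ge j}\{t:\beta_n(t)<\alpha+1/j\}$ contains all the rational points of $[0,1]$. By Baire's theorem, the intersection of these sets over $j$ contains an irrational $t$. This $t$ satisfies $\liminf_n\beta_n(t)\le\alpha$.

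Under the second assumption, the closed sets $\bigcap_{n\ge j}\{t:\beta_n(t)\le\alpha'\}$, $j\ge1$, cover the irrational points. By Baire's theorem one of them contains an interval, and hence a rational $t$. This $t$ satisfies $\limsup_n\beta_n(t)\le\alpha'$.\qed

\subsection{Proof of Corollary \ref{cor2}}

The proof of Theorem \ref{main} shows that the stratified walk is recurrent exactly for $t\in E$. By Proposition \ref{prop1} and the entropy criterion, the two functions
$$t\mapsto h(\nu_t)\qquad\text{and}\qquad t\mapsto\ell(\nu_t)-\frac{1+t}{10}$$
vanish on $E$ and are positive outside $E$. They are therefore discontinuous at every point of $\overline E\setminus E$.\qed

\end{document}
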